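# Universally Benign Losses for Robust Single-Index Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-index regression seeks a unit vector $x_\star\in\mathbb R^p$ from noisy values of $\sigma(a_i^\top x_\star)$, some of which may be corrupted arbitrarily. For phase retrieval, where $\sigma(z)=z^2$, Zheng and Xue showed that a convolution-smoothed $\ell_1$-loss has a benign landscape. For Gaussian sensing vectors, we determine which links and which smoothings have this property. (1) Suppose that the Fourier transform of the smoothing kernel and the real part of the characteristic function of the noise never have opposite signs. Then the landscape on the sphere is benign, up to a sign flip, for every smooth link of generative exponent at most two, and in particular for every nonconstant polynomial. This holds with $O(p)$ measurements and a constant fraction of adversarial corruptions. One band-limited kernel meets the condition for every noise law once the bandwidth exceeds the noise level. (2) Both conditions are necessary. If the Fourier condition fails, as it does for the Huber loss without noise, then some polynomial link has spurious local minima. If the generative exponent exceeds two, then any positive fraction of outliers creates spurious local minima, whatever loss is used. We also prove that randomly initialized gradient descent converges in $O(\log p)$ iterations, and that decreasing the bandwidth afterwards gives an error proportional to the noise level.

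## 1 Introduction

Many problems in statistics and signal processing ask for a vector $x_\star\in\mathbb R^p$ given nonlinear measurements
$$y_i=\sigma(a_i^\top x_\star)+\tau_i,\qquad i=1,\dots,n.\tag{1}$$
Here the $a_i$ are sensing vectors, $\sigma$ is a known link, and the $\tau_i$ are noise. The link $z^2$ gives phase retrieval. Other links describe saturating sensors, periodic sensors and single neurons. Fitting (1) is a nonconvex problem. One would like to know when local search solves it without a tailored initialization, especially if some measurements are corrupted.

The question has been studied most for phase retrieval. Least squares has no spurious local minima [20] and can be solved from a random start [4]. The $\ell_1$-loss resists outliers [9], and its population stationary points are known [8], but its empirical objective can have spurious local minima [22]. Zheng and Xue [23] convolved the $\ell_1$-loss with a kernel, as in smoothed quantile regression [12], and obtained a benign landscape under corruption from $O(p\log p)$ measurements. Their population analysis treats the risk as a spectral function of $xx^\top-x_\star x_\star^\top$, which is special to the quadratic link. They also note that the approach of Mei, Bai and Montanari [17] needs a strictly monotone link.

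For general links, the least-squares landscape is governed by the Hermite coefficients of $\sigma$ and can be very flat [1, 10]. Damian et al. [5] showed that the intrinsic difficulty is measured by a different integer, the *generative exponent* $k^\star$. A spectral method with transformed responses needs $O(p)$ samples when $k^\star\le2$, whereas statistical-query and low-degree methods need about $p^{k^\star/2}$ in general. Certain training procedures for two-layer networks attain such rates up to logarithms [3, 16]. Joshi, Misiakiewicz and Srebro [14] proved that, for learning juntas, gradient queries to the $\ell_1$-loss with a freely chosen model are as strong as statistical queries. These results do not describe the landscape of a robust fit to (1). Under corruption, Das, Chatterjee and Batra [6] gave a local analysis with spectral initialization for links with $\mathbb E(\sigma^2)''(Z)>0$, where $Z\sim N(0,1)$. They asked which links admit efficient robust recovery.

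This paper characterizes the links that admit a robust benign landscape and the smoothed losses that deliver one. The starting point is an exact formula for the population risk in terms of the overlap $m=x^\top x_\star$. The risk equals $\sum_k\mu_k(1-m^k)$, and a Fourier condition on the kernel and the noise makes every $\mu_k$ nonnegative, whatever the link. Our contributions are as follows.

Firstly, under this condition the empirical landscape is benign up to sign for every smooth link with $k^\star\le2$ (Theorem 3). It suffices that $n\ge Cp$, and an adversary may replace a constant fraction of the data. With a band-limited kernel, the noise needs neither moments nor symmetry.

Secondly, neither condition can be relaxed. If the Fourier condition fails, some polynomial link produces spurious local minima on uncorrupted data (Theorem 6). If $k^\star\ge3$, no loss is benign under any positive fraction of outliers (Theorem 7). Thus a single convex function of the residual works for every smooth link for which any loss works.

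Thirdly, gradient descent from a random start approaches a global minimum in $O(\log p)$ iterations (Theorem 4). A full-batch guarantee with $O(p)$ samples was known for a truncated quadratic link and uncorrupted data [15]. Decreasing the bandwidth then gives an error of order $q\{\sqrt{(p+\log n)/n}+\varepsilon\sqrt{\log(e/\varepsilon)}\}$, where $q$ is a quantile of the noise and $\varepsilon$ is the corrupted fraction (Theorem 5). This covers all the smooth links that the lower bounds of [5] leave open at linear sample size, including links such as $\cos z$ that are excluded in [6]. It also improves the $\sqrt\varepsilon$ dependence in [6]. That paper does allow noise that depends on $a_i$, and its algorithm runs in nearly linear time, whereas we solve a semidefinite program when sensing vectors are corrupted.

Several tools are borrowed. The Fourier representation of $|u|$ underlies the theory of negative type [19] and energy statistics [21]. Positive characteristic functions were used to prove consistency of correntropy regression in [11]. The argument that unbounded links have $k^\star\le2$ follows ideas in [2, 16]. Screening the design before a robust regression follows [18]. The comparison of two trajectories near a saddle adapts [13], and our local analysis at small bandwidth adapts the generalized sharpness of [23].

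Section 2 sets up the method. Sections 3 and 4 treat the population and empirical landscapes. Section 5 shows that the conditions are necessary, and Section 6 concludes. All proofs are in the appendices.

## 2 Methodology

Let $\mathbb S$ be the unit sphere of $\mathbb R^p$, and let $\|\cdot\|$ be the Euclidean or operator norm. Write $\mathbb E_n$ for a sample mean and $m=m(x)=x^\top x_\star$. Let $Z\sim N(0,1)$, and let $H_k$ be the orthonormal Hermite polynomials. Positive constants $c,C$ may change from line to line and never depend on $n$ or $p$.

Stationary points and local minima are understood on $\mathbb S$. The spherical gradient of $F$ is $(I-xx^\top)\nabla F(x)$. Its spherical Hessian is the quadratic form $v^\top\nabla^2F(x)v-x^\top\nabla F(x)\|v\|^2$ on $v\perp x$, which is the second derivative along great circles.

### 2.1 A General Framework

**Assumption 1.** We have $p\ge3$ and $x_\star\in\mathbb S$. In (1), the $a_i$ are independent $N(0,I_p)$ vectors. The $\tau_i$ are independent copies of a real random variable $\tau$ and are independent of the $a_i$. The observed pairs $(\tilde a_i,b_i)$ equal $(a_i,y_i)$ outside a set $\mathbb I_O$ of at most $\varepsilon n$ indices, where $\varepsilon\le1/2$. This set and the replaced values may depend on $x_\star$ and on the whole sample.

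**Assumption 2.** The link $\sigma$ is $C^3$, and $\sigma,\sigma',\sigma''$ grow at most polynomially. For every $M$, the first three derivatives are bounded on $\{z:|\sigma(z)|\le M\}$.

Assumption 2 is what we mean by a smooth link. It covers all polynomials and all $C^3$ links with three bounded derivatives. Put $\Delta(x)=\min_\pm\|x\pm x_\star\|$ if $\sigma$ is even, and $\Delta(x)=\|x-x_\star\|$ otherwise.

Given a kernel $K$ and a bandwidth $\delta>0$, let $l_\delta(u)=\mathbb E|u-\delta W|$ with $W\sim K$. We study
$$\min_{x\in\mathbb S}F_\delta(x),\qquad F_\delta(x)=\frac1n\sum_{i=1}^n\omega_i\,l_\delta\big(T_B(\sigma(\tilde a_i^\top x))-T_B(b_i)\big),\tag{2}$$
and denote the spherical gradient of $F_\delta$ by $g_\delta$. The objective contains two safeguards.

The first is clipping at a large constant level $B\ge1$. Fix a smooth odd function $T$ with $0\le T'\le1$ that equals the identity on $[-1,1]$ and is constant on $[2,\infty)$. Put $T_B(u)=BT(u/B)$. If $\sigma',\sigma'',\sigma'''$ are bounded, we also permit $B=\infty$, meaning no clipping.

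The second is a weight vector $\omega\in[0,1]^n$. We call it *admissible* if
$$\sum_i(1-\omega_i)\le\varepsilon n,\qquad\Big\|\sum_i\omega_i\tilde a_i\tilde a_i^\top\Big\|\le\Big\|\sum_ia_ia_i^\top\Big\|.\tag{3}$$
If only the responses are corrupted, as in [23], then $\omega\equiv1$ is admissible. In general, minimize $\|\sum_i\omega_i\tilde a_i\tilde a_i^\top\|$ subject to the first constraint. This semidefinite program returns admissible weights, because the indicator of the inliers is feasible.

For a link with bounded derivatives and corrupted responses, (2) may therefore be taken to be the plain smoothed $\ell_1$ objective.

### 2.2 Convolution-type Smoothing

**Assumption 3.** The kernel $K$ is an even, Lipschitz probability density with $\int|u|K(u)\,du<\infty$.

Then $l_\delta$ is even and convex, $|l_\delta'|\le1$, and $l_\delta''(u)=2K(u/\delta)/\delta$. Let $\widehat K(t)=\mathbb E\cos(tW)$. The central condition of this paper is
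$$\Gamma(t):=\widehat K(\delta t)\,\mathbb E\cos(t\tau)\ge0\qquad\text{for all }t\in\mathbb R.\tag{P}$$

- The Gaussian, logistic, triangular and pseudo-Huber kernels listed in [23] have $\widehat K\ge0$. They satisfy (P) at every bandwidth if the noise is zero or is centered Gaussian, Laplace, Student or Cauchy.
- The Epanechnikov kernel has $\widehat K(t)=3(\sin t-t\cos t)/t^3$. The uniform kernel, which generates the Huber loss, has $\widehat K(t)=(\sin t)/t$. Both violate (P) for all of these noise laws.
- The Jackson kernel
$$K(u)=\frac3{8\pi}\Big(\frac{\sin(u/4)}{u/4}\Big)^4\tag{4}$$
has a nonnegative Fourier transform supported in $[-1,1]$. It satisfies (P) for **every** noise law with $\mathbb P(|\tau|\le\delta)\ge2/3$, because then
$$\mathbb E\cos(t\tau)\ge\tfrac23\cos1-\tfrac13>\tfrac1{40}\qquad\text{for }|t|\le1/\delta.\tag{5}$$

### 2.3 The Generative Exponent

Following [5], let $k^\star$ be the least $k\ge1$ for which $\mathbb E[H_k(Z)\mid\sigma(Z)]$ is not almost surely zero. Every nonconstant monotone link has $k^\star=1$. Every unbounded link satisfying Assumption 2 has $k^\star\le2$, by Theorem 2 below. The link $z^2e^{-z^2}$ has $k^\star\ge3$ [5].

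### 2.4 Algorithms

A gradient step of size $\alpha$ at bandwidth $h$ is
$$\Phi_{h,\alpha}(x)=\frac{x-\alpha g_h(x)}{\|x-\alpha g_h(x)\|}.$$
It costs $O(np)$ operations. We use two stages.

*Stage I.* Draw $x_0$ uniformly from $\mathbb S$, independently of the data and weights. Apply $\Phi_{\delta,\alpha}$ for $k$ steps to obtain $x_k$. Run $k$ further steps from each of $x_k$ and $-x_k$, and return the end point with the smaller value of $F_\delta$.

*Stage II.* Given a noise level $q\ge0$, apply $\Phi_{h_j,\alpha_1h_j}$ for $j=0,1,\dots$, where $h_j=\max\{\vartheta^jh_0,q\}$. The constants $h_0,\alpha_1>0$ and $\vartheta\in(0,1)$ are those of Theorem 5.

## 3 Population Landscape

The population risk without clipping or corruption is
$$\bar F(x)=\mathbb E\big[l_\delta(\sigma(a^\top x)-y)-l_\delta(\tau)\big].$$
The subtraction makes it finite for every noise law. Put $\psi_k(t)=\mathbb E[H_k(Z)e^{\mathrm it\sigma(Z)}]$.

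**Theorem 1.** *Let Assumption 1 hold and let $\mathbb E\sigma(Z)^2<\infty$. Let $K$ be any symmetric probability law with $\mathbb E|W|<\infty$. For $x\in\mathbb S$,*
$$\bar F(x)=R(m):=\sum_{k\ge1}\mu_k(1-m^k),\qquad\mu_k=\frac1\pi\int_{\mathbb R}\Gamma(t)\frac{|\psi_k(t)|^2}{t^2}\,dt,\tag{6}$$
*and $\sum_k|\mu_k|<\infty$.*

The theorem includes the Huber loss and, with $W=0$, the $\ell_1$-loss. It says that the robust loss acts as a mixture of least-squares losses for the transformed links $e^{\mathrm it\sigma}$. Condition (P) states that the mixing weights are nonnegative.

**Theorem 2.** *Under Assumptions 1–3 and (P), all $\mu_k$ are nonnegative and $\kappa:=\sum_kk\mu_k$ is finite. Moreover:*

*(a) $\mu_1+\mu_2>0$ if and only if $k^\star\le2$. If $\sigma$ is unbounded, then $\mu_2>0$.*

*(b) $\mu_k=0$ for all odd $k$ if and only if $\sigma$ is even.*

When $k^\star\le2$, the risk is therefore strictly decreasing in $m\in[0,1]$. The equator $m=0$ is either nonstationary or a strict saddle. For example, the Hermite link $H_k$ with $k\ge3$ has $\mu_2>0$, although its least-squares excess risk $2(1-m^k)$ is degenerate at the equator.

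**Remark.** Two features of the setting cannot be removed for general links. To see this, take $\tau=0$ and a small $\theta>0$. For $\sigma(z)=\theta z^2-z^4$, the origin is a strict local minimum of $\bar F$ on $\mathbb R^p$. Indeed, its Hessian there is $2\theta\,\mathbb E[l_\delta'(-y)aa^\top]\succ0$. This is why we work on the sphere. For $\sigma(z)=z^2+\theta z$, the point $-x_\star$ is a strict, nonglobal local minimum on $\mathbb S$, by continuity in $\theta$. This is why we allow a sign flip.

## 4 Empirical Landscape in the Presence of Corruptions

Throughout this section, put
$$\beta=\sqrt{(p+\log n)/n},\qquad\xi=\beta+\varepsilon\sqrt{\log(e/\varepsilon)},$$
with $\xi=\beta$ if $\varepsilon=0$. Unless stated otherwise, constants may depend on $\sigma$, $K$, $\delta$ and the law of $\tau$, but not on $\varepsilon$.

### 4.1 Benign Landscape

**Theorem 3.** *Let Assumptions 1–3 and (P) hold, and let $k^\star\le2$. There are $m_0\in(0,1/4]$ and $B_0$ such that, for every permitted $B\ge B_0$, there are $c,C,\varepsilon_0>0$ with the following property. If $n\ge Cp$, then with probability at least $1-C/n$, the statements below hold simultaneously for all corruptions with $\varepsilon\le\varepsilon_0$ and all admissible weights.*

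*(a) At every $x\in\mathbb S$ with $|m|\le m_0$, either $\|g_\delta(x)\|\ge c$ or the spherical Hessian has an eigenvalue at most $-c$.*

*(b) The cap $\{m\ge m_0\}$ contains exactly one stationary point $\hat x$. Let $X=\{\hat x,-\hat x\}$ if $\sigma$ is even, and $X=\{\hat x\}$ otherwise. Then*
$$F_\delta(x)-F_\delta(\hat x)\ge c\operatorname{dist}(x,X)^2\qquad\text{for all }x\in\mathbb S.$$

*(c) We have $\|\hat x-x_\star\|\le C\xi$. If $\tau=0$ and $\varepsilon=0$, then $\hat x=x_\star$.*

For an even link, the only local minima are thus the global minima $\pm\hat x$. For any other link, every local minimum $x\ne\hat x$ has $m<-m_0$, and the next theorem shows that gradient descent from $-x$ converges to $\hat x$. This is what we mean by *benign up to sign*.

### 4.2 Rate of Convergence

**Theorem 4.** *On the event of Theorem 3, the following hold for all step sizes $0<\alpha\le\alpha_0$, where $\alpha_0$ is a constant.*

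*(a) From every starting point with $m\ge m_0$, the $k$-th iterate of $\Phi_{\delta,\alpha}$ is within $Ce^{-c\alpha k}$ of $\hat x$.*

*(b) With probability at least $1-\sqrt p\,e^{-c\alpha k}$ over $x_0$, Stage I returns a point within $Ce^{-c\alpha k}$ of $X$.*

**Theorem 5.** *Let Assumptions 1 and 2 hold with $k^\star\le2$, and let $K$ be the kernel (4). Suppose that $\mathbb P(|\tau|\le q)\ge2/3$ for some $q\in[0,\delta]$. Then the constants in Theorems 3 and 4 can be chosen independently of the law of $\tau$.*

*Fix $B$ and $\alpha$ as in those theorems. There are constants $h_0,\alpha_1,\vartheta,\varepsilon_0,c,C$, independent of $q$ and of the law of $\tau$, with the following property. Let $n\ge Cp$, $\varepsilon\le\varepsilon_0$ and $k\ge C$. Run Stage I and then, if $q<h_0$, run $k$ steps of Stage II. With probability at least $1-C/n-\sqrt p\,e^{-ck}$, the output $x$ satisfies*
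$$\Delta(x)\le Cq\,\xi+Ce^{-ck}.$$

In particular, if the inliers are noiseless, the iterates converge linearly to the exact signal despite the corruptions.

### 4.3 Sketch of Proof

The sample enters Theorems 3 and 4 only through the following lemma.

**Lemma 1.** *Let Assumptions 1–3 hold. For every $\eta>0$ there is $B_0$, and for every permitted $B\ge B_0$ there are $C,\varepsilon_0>0$, with the following property. If $n\ge Cp$, then with probability at least $1-C/n$, all corruptions with $\varepsilon\le\varepsilon_0$ and all admissible weights satisfy*
$$\sup_{\|x\|\le1}\max_{j=1,2}\|\nabla^j(F_\delta-\bar F)(x)\|\le\eta,\qquad\sup_{h>0}\|g_h(x_\star)\|\le C\xi.\tag{7}$$
*None of these constants depends on the law of $\tau$.*

Given (7), we divide the sphere into three regions. Near $x_\star$ the objective is strongly convex along great circles. At intermediate overlaps a gradient step increases $m$. Near the equator there is either a nonzero slope or negative curvature.

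A random start has overlap of order $p^{-1/2}$, which is far below the perturbation $\eta$. We therefore cannot track the overlap of a single trajectory. We show instead that two trajectories starting on the same meridian separate exponentially fast while they remain near the equator. Only a very short interval of each meridian can remain there for long.

## 5 Necessity of the Conditions

### 5.1 The Condition on the Loss

**Theorem 6.** *Let Assumption 1 hold with $\varepsilon=0$. Let $K$ be a symmetric probability law with $\mathbb E|W|<\infty$, and suppose that (P) fails. Then there is a nonconstant even polynomial link with $\mu_1=0$ and $\mu_2<0$.*

*For this link and every $r>0$, there is $B_0$ with the following property. Let $B\ge B_0$ be finite, or let $B=\infty$ if $\mathbb E\tau^2<\infty$. If $n\ge Cp$, then with probability at least $1-C/n$, the objective $F_\delta$ has a local minimum with $|m|<r$. With probability at least $1-C/n-2e^{-cp}$, every continuous descent path from an independent uniform starting point stays in $\{|m|<r\}$.*

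**Corollary 1.** *Let $K$ satisfy Assumption 3.*

*(a) For a given noise law, the conclusion of Theorem 3 holds for all smooth links with $k^\star\le2$ if and only if (P) holds.*

*(b) It holds for all such links and all noise laws on $[-\gamma,\gamma]$, where $\gamma>0$, if and only if $\widehat K\ge0$ and $\widehat K(\delta t)=0$ for $|t|\ge\pi/(2\gamma)$.*

Part (a) combines Theorems 3 and 6. For necessity in (b), apply (a) to the noise that is uniform on $\{-\gamma',\gamma'\}$, for each $\gamma'\in[0,\gamma]$. Sufficiency holds because $\cos(t\tau)\ge0$ for $|t|\le\pi/(2\gamma)$.

Smoothing therefore does more than make the objective differentiable. Under uniform noise, the unsmoothed $\ell_1$-loss violates (P), so its population risk already has spurious minima for some polynomial link. A band-limited kernel removes the frequencies responsible for them.

### 5.2 The Condition on the Link

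We now allow losses $L(z,b)$ that are tailored to the link and need not be functions of a residual. Call a measurable $L\ge0$ *regular* if it is locally Lipschitz in $z$ and
$$L(z,b)+|\partial_zL(z,b)|\le\Lambda(b)(1+|z|)^d$$
for some $d$ and some finite function $\Lambda$ with $\mathbb E\Lambda(y)^2<\infty$. Call $L$ *informative* if $L(\cdot,b')-L(\cdot,b'')$ is nonconstant for some $b',b''$. For a loss that is not informative, the landscape does not depend on the responses.

**Theorem 7.** *Let the uncorrupted data follow Assumption 1, with a link such that $k^\star\ge3$. Let $L$ be regular and informative. For every $\varepsilon\in(0,1/2]$ and $r>0$ there is $C$ with the following property. If $n\ge Cp$ and $v\in\mathbb S$ is orthogonal to $x_\star$, then one can replace at most $\varepsilon n$ responses so that, with probability at least $1-C/n$, the function $\frac1n\sum_iL(a_i^\top x,b_i)$ has a local minimum within distance $r$ of $v$.*

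## 6 Conclusion

The benign landscape of smoothed robust phase retrieval is an instance of a general phenomenon. A smooth link admits a robust benign objective on the sphere exactly when its generative exponent is at most two. A smoothed $\ell_1$-loss serves all these links exactly when (P) holds, and the Jackson kernel achieves this for any independent noise.

We assume Gaussian sensing vectors, a known link and a known signal norm, and our constants are not explicit. For the quadratic link, the result of [23] holds without a norm constraint and is not implied by ours. Non-Gaussian designs and models with several indices are left open.

## Appendix A: Proofs for Section 3

Let $(Z,Z_m)$ be standard normal variables with correlation $m$, and let $Z'$ be an independent copy of $Z$. We use Mehler's formula: if $\phi=\sum_k\phi_kH_k$ is square integrable, then $\mathbb E[\phi(Z_m)\mid Z]=\sum_km^k\phi_kH_k(Z)$.

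**Proof of Theorem 1.** The identity $|u|=\pi^{-1}\int(1-\cos tu)t^{-2}dt$ and the symmetry of $W$ give
$$l_\delta(u)=\frac1\pi\int\frac{1-\widehat K(\delta t)\cos tu}{t^2}\,dt.$$
Hence the $1$-Lipschitz function $\ell(u)=\frac12\mathbb E[l_\delta(\tau+u)+l_\delta(\tau-u)-2l_\delta(\tau)]$ satisfies
$$\ell(u)=\frac1\pi\int\Gamma(t)\frac{1-\cos tu}{t^2}\,dt.\tag{8}$$
Fubini's theorem applies because $|\widehat K(\delta t)\cos(t\tau)|\le1$.

The variable $D=\sigma(Z_m)-\sigma(Z)$ is independent of $\tau$. It is symmetric, because $(Z,Z_m)$ is exchangeable. Therefore $\bar F(x)=\mathbb E\ell(D)$. Mehler's formula and Parseval's identity, applied to $e^{\mathrm it\sigma}$, give
$$\mathbb Ee^{\mathrm itD}=\sum_{k\ge0}m^k|\psi_k(t)|^2,\qquad\sum_{k\ge0}|\psi_k(t)|^2=1.$$
Substituting into (8) proves (6). The interchange of sum and integral, and the bound $\sum_k|\mu_k|<\infty$, follow from
$$\frac1\pi\sum_{k\ge1}\int\frac{|\psi_k(t)|^2}{t^2}dt=\frac1\pi\int\frac{1-|\psi_0(t)|^2}{t^2}dt=\mathbb E|\sigma(Z)-\sigma(Z')|<\infty.\qquad\square$$

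**Proof of Theorem 2.** Nonnegativity follows from (6). By dominated convergence, $\bar F$ is $C^2$. Its gradient and Hessian on the unit ball are bounded independently of $p$ and of the law of $\tau$. Since $x_\star$ minimizes $\bar F$ on $\mathbb S$, we have $R(m)=O(1-m)$ as $m\uparrow1$. Monotone convergence gives $\kappa=\lim_{m\uparrow1}R(m)/(1-m)<\infty$.

The function $\Gamma$ is continuous and $\Gamma(0)=1$, so $\Gamma>0$ on an open interval $J\ni0$. Thus $\mu_k=0$ forces $\psi_k=0$ on $J$. Differentiating at zero then gives
$$\mathbb E[H_k(Z)\sigma(Z)^j]=0\qquad\text{for all }j\ge0.\tag{9}$$

(a) Suppose that $\sigma$ is unbounded, and let $M=\max_{|z|\le2}|\sigma(z)|$. Then $|\sigma|>M+1$ on a nonempty open subset of $\{|z|>2\}$. Consequently
$$\mathbb E[(Z^2-1)\sigma(Z)^{2j}]\ge c(M+1)^{2j}-M^{2j}>0$$
for large $j$. So (9) fails for $k=2$, and $\mu_2>0$.

If $\mu_1=\mu_2=0$, then $\sigma$ is therefore bounded. By (9) and the Weierstrass approximation theorem, $\mathbb E[H_k(Z)\mid\sigma(Z)]=0$ for $k=1,2$, so $k^\star\ge3$. Conversely, $k^\star\ge3$ gives $\psi_1=\psi_2=0$.

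(b) If $\sigma$ is even, then $\psi_k=0$ for odd $k$. If $\mu_k=0$ for all odd $k$, then $e^{\mathrm it\sigma(z)}$ is even in $z$ for every $t\in J$. Differentiating at $t=0$ shows that $\sigma$ is even. $\square$

## Appendix B: Proof of Lemma 1

An $s\times p$ standard Gaussian matrix has norm at most $\sqrt s+\sqrt p+t$ with probability at least $1-e^{-t^2/2}$. If $s\ge p$, its least singular value is at least $\sqrt s-\sqrt p-t$ with the same probability [7]. Put $\Sigma=\mathbb E_naa^\top$. A union bound over all sets of each size $s$, with $t^2=2s\log(en/s)+4\log n$, shows that with probability at least $1-C/n$,
$$\|\Sigma-I\|\le C\beta,\qquad\max_{|S|\le\theta n}\Big\|\frac1n\sum_{i\in S}a_ia_i^\top\Big\|\le C\{\beta^2+\theta\log(e/\theta)\}\quad\text{for all }\theta\in(0,1].\tag{10}$$
We work on this event, with $n/p$ so large that $\|\Sigma\|\le2$.

**Lemma 2.** *Let $(a_i,y_i)$ be i.i.d. pairs with $a_i\sim N(0,I_p)$. Let $\phi(z,u,y)$ be bounded by $M$ and $M$-Lipschitz in $(z,u)$. For every $\eta>0$ there are $c,C$, depending only on $M$ and $\eta$, such that for $n\ge Cp$, with probability at least $1-Ce^{-cn}$,*
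$$\sup_{\|x\|,\|v\|\le1}\big|(\mathbb E_n-\mathbb E)\phi(a^\top x,a^\top v,y)\big|\le\eta.$$

*Proof.* With probability at least $1-e^{-n/2}$ we have $\|\Sigma\|\le9$. Both means are then $3M$-Lipschitz in $(x,v)$. Take a net of mesh $\eta/(12M)$, which has at most $e^{Cp}$ points, and apply Hoeffding's inequality with deviation $\eta/2$ at each point. $\square$

Write $f=T_B\circ\sigma$ and $L_B(z,b)=l_\delta(f(z)-T_B(b))$. Superscripts denote derivatives in $z$. By Assumption 2, $f$ has three bounded derivatives. Hence $L_B^{(1)}$ and $L_B^{(2)}$ are bounded and Lipschitz in $z$, uniformly in $b$.

*Step 1: clipping.* Suppose that $|\sigma(z)|\le B/2$. Then $f=\sigma$ near $z$. The residuals $\sigma(z)-T_B(b)$ and $\sigma(z)-b$ either coincide, or have the same sign and modulus at least $B/2$. Also, $l_\delta'\to\pm1$ and $l_\delta''\to0$ at $\pm\infty$. For the remaining $z$, use $1\le2|\sigma(z)|/B$ and the fact that $L_B^{(j)}$ is polynomially bounded, uniformly in $B\ge1$. We obtain a fixed $d$ such that
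$$\sup_b|L_B^{(j)}(z,b)-L_\infty^{(j)}(z,b)|\le o(1)(1+|z|)^d,\qquad j=1,2,$$
as $B\to\infty$. So for $B\ge B_0$, the quantity $\mathbb E[L_B^{(j)}(a^\top x,y)(a^\top v)^j]$ is within $\eta/3$ of the $j$-th derivative of $\bar F$ at $x$ in direction $v$, for all $\|x\|,\|v\|\le1$. Fix such a $B$.

*Step 2: sampling.* In $L_B^{(j)}(z,y)u^j$, replace $u$ by its truncation to $[-M,M]$, where $M\ge2$. The error is at most $Cu^2\mathbf 1[|u|>M]$. At most $2n/M^2$ indices have $|a_i^\top v|>M$. By (10) and the Gaussian tail bound, the sample and population means of this error are at most $C(\beta^2+M^{-2}\log M)$. Lemma 2 applies to the truncated function. Choosing first $M$ and then $n/p$ large gives
$$\sup_{\|x\|,\|v\|\le1}\big|(\mathbb E_n-\mathbb E)L_B^{(j)}(a^\top x,y)(a^\top v)^j\big|\le\eta/3,\qquad j=1,2.$$

*Step 3: corruption.* Put $\bar\omega_i=1$ for $i\in\mathbb I_O$ and $\bar\omega_i=1-\omega_i$ otherwise, so that $\sum_i\bar\omega_i\le2\varepsilon n$. Then
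$$F_\delta(x)=\mathbb E_nL_B(a^\top x,y)-\frac1n\sum_i\bar\omega_iL_B(a_i^\top x,y_i)+\frac1n\sum_{i\in\mathbb I_O}\omega_iL_B(\tilde a_i^\top x,b_i).\tag{11}$$
Let $M_-=\frac1n\sum_i\bar\omega_ia_ia_i^\top$ and $M_+=\frac1n\sum_{i\in\mathbb I_O}\omega_i\tilde a_i\tilde a_i^\top$. The vector $\bar\omega$ is a convex combination of indicators of sets of size at most $\lceil2\varepsilon n\rceil$, so (10) bounds $\|M_-\|$. By (3), $\Sigma-M_-+M_+\preceq\|\Sigma\|I$, and hence $\|M_+\|\le2\|\Sigma-I\|+\|M_-\|$. Therefore
$$\|M_+\|+\|M_-\|\le\zeta:=C\{\beta+\varepsilon\log(e/\varepsilon)\}.$$
The last two terms of (11) change the Hessian by at most $\|L_B^{(2)}\|_\infty\zeta$. By the Cauchy–Schwarz inequality, they change the gradient by at most $C\|f'\|_\infty\sqrt{\varepsilon\zeta}\le C\xi$. This gradient bound holds at every bandwidth. Both changes are below $\eta/3$ when $\beta$ and $\varepsilon$ are small, which proves the first part of (7).

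*Step 4: the gradient at $x_\star$.* Let $z_i=a_i^\top x_\star$, $r_i=f(z_i)-T_B(y_i)$ and $a_i^\perp=a_i-z_ix_\star$. At bandwidth $h$, the uncorrupted spherical gradient at $x_\star$ is $\frac1n\sum_il_h'(r_i)f'(z_i)a_i^\perp$. Since $l_h'(r)=\operatorname{sign}(r)\,\mathbb P(h|W|<|r|)$, it is an average of the vectors
$$\frac1n\sum_{i:|r_i|>u}\operatorname{sign}(r_i)f'(z_i)a_i^\perp,\qquad u\ge0.$$
There are at most $n+1$ such vectors. Given all $(z_i,\tau_i)$, each is centered Gaussian with covariance at most $\|f'\|_\infty^2I/n$. With probability at least $1-C/n$, all of them have norm at most $C\beta$. Adding the gradient bound of Step 3 proves the second part of (7). $\square$

## Appendix C: Proofs of Theorems 3 and 4

Write $F=F_\delta$ and $g=g_\delta$, and assume (7). We choose small constants in the order $r$, $m_0$, $\eta$, $\alpha_0$. None of them depends on $B$. Lemma 1 then supplies $B_0$.

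By (6), for $|m|<1$ the spherical gradient and Hessian of $\bar F$ are
$$\bar g(x)=R'(m)(x_\star-mx),\qquad v\mapsto R''(m)(v^\top x_\star)^2-mR'(m)\|v\|^2.\tag{12}$$
By (7), $g-\bar g$ is bounded by $\eta$ and is $3\eta$-Lipschitz on $\mathbb S$. The spherical Hessians of $F$ and $\bar F$ differ by at most $2\eta$. Also, $g$ is bounded by $C$ and is $C$-Lipschitz.

**Proof of Theorem 3.** *Near the signal.* As $m\uparrow1$, we have $\kappa+mR'(m)=\sum_kk\mu_k(1-m^k)\to0$. Since $(k-1)m^{k-2}(1-m)\le1$, dominated convergence also gives $(1-m^2)R''(m)\to0$. A unit tangent vector $v$ satisfies $(v^\top x_\star)^2\le1-m^2$. So we can fix $r\le1/6$ such that, for small $\eta$, the spherical Hessian of $F$ is at least $\kappa/2$ on
$$\mathcal N=\{x\in\mathbb S:\|x-x_\star\|\le3r\}.$$
At $x_\star$ itself this follows by continuity. The cap $\mathcal N$ is geodesically convex, with geodesic diameter less than $\pi/2$.

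*Intermediate overlaps.* On $[m_0,1)$ we have $R'\le-\mu_1-2\mu_2m_0<0$, by Theorem 2. If $\mu_1>0$, choose $m_0$ so that $R'\le-\mu_1/2$ on $[-m_0,1)$. Since $x_\star^\top\bar g=(1-m^2)R'(m)$, for small $\eta$ we obtain
$$x_\star^\top g(x)\le-c\quad\text{if }\|x-x_\star\|\ge r\text{ and }\begin{cases}m\ge-m_0,&\mu_1>0,\\ m\ge m_0,&\mu_1=0.\end{cases}\tag{13}$$

*Near the equator.* If $\mu_1>0$, then (13) proves (a). If $\mu_1=0$, then $\mu_2>0$ and
$$R'(m)=-2\mu_2m+O(m^2),\qquad R''(m)=-2\mu_2+O(|m|).\tag{14}$$
In the direction $v=(x_\star-mx)/\sqrt{1-m^2}$, the form in (12) equals $-2\mu_2+O(|m|)$. This proves (a) for small $m_0$ and $\eta$.

*The minimizer.* Let $\hat x$ minimize $F$ on $\{m\ge m_0\}$. By (13) it is not on the boundary, so it is stationary. By (13) again, every stationary point of this cap is within distance $r$ of $x_\star$.

For $x\in\mathcal N$, let the unit-speed geodesic from $\hat x$ to $x$ have length $\theta$ and final velocity $v$. The Hessian bound gives $g(x)^\top v\ge\kappa\theta/2$ and $F(x)-F(\hat x)\ge\kappa\theta^2/4$. Since $\hat x=x\cos\theta-v\sin\theta$ and $\sin\theta\ge\theta/2$,
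$$g(x)^\top(x-\hat x)\ge\frac\kappa4\|x-\hat x\|^2,\qquad F(x)-F(\hat x)\ge\frac\kappa4\|x-\hat x\|^2\qquad\text{on }\mathcal N.\tag{15}$$
This proves uniqueness. It also gives $\|\hat x-x_\star\|\le4\|g(x_\star)\|/\kappa$. Part (c) follows from (7), and from $g(x_\star)=0$ when $\tau=0$ and $\varepsilon=0$.

If $\sigma$ is not even, then $R$ is continuous and positive on $[-1,1)$, by Theorem 2(b). Outside $\mathcal N$ we then have
$$F(x)-F(\hat x)\ge F(x)-F(x_\star)\ge R(m)-2\eta\ge c.$$
If $\sigma$ is even, then so is $F$, and the same argument applies on $\{m\ge0\}$. Together with (15), this proves (b). $\square$

**Proof of Theorem 4.** Write $\Phi=\Phi_{\delta,\alpha}$ with $\alpha\le1$. Since $g(x)\perp x$, we have $\Phi(x)=N(x)(x-\alpha g(x))$, where $N=(1+\alpha^2\|g\|^2)^{-1/2}$. Hence
$$m(\Phi(x))=m(x)-\alpha x_\star^\top g(x)+O(\alpha^2).\tag{16}$$

(a) In the region (13), each step increases $m$ by at least $c\alpha$ if $\alpha$ is small. After at most $C/\alpha$ steps, the iterate is within $r$ of $x_\star$, and so within $2r$ of $\hat x$. All points of $\mathbb S$ within $2r$ of $\hat x$ lie in $\mathcal N$. The normalization in $\Phi$ is the projection onto the unit ball, so (15) gives
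$$\|\Phi(x)-\hat x\|^2\le\|x-\hat x-\alpha g(x)\|^2\le(1-\alpha\kappa/2+C\alpha^2)\|x-\hat x\|^2$$
at these points. This proves (a). If $\mu_1>0$, the same argument applies from every point with $m\ge-m_0$.

(b) It suffices to show that one of the two final runs ends within $Ce^{-c\alpha k}$ of $\hat x$. The returned point then has objective value at most $F(\hat x)+Ce^{-c\alpha k}$, and Theorem 3(b) completes the proof.

If $\mu_1>0$, one of $\pm x_k$ has $m\ge0$, and we are done. Suppose that $\mu_1=0$, and let $\mathcal B=\{x\in\mathbb S:|m|\le m_0\}$. A trajectory that reaches $\{m>m_0\}$ converges by (a). A trajectory that reaches $\{m<-m_0\}$ stays there. Indeed, for $m\in[-2m_0,-m_0)$, (14) gives $x_\star^\top g\ge c$, so $m$ decreases by (16). For $m<-2m_0$, one step changes $m$ by at most $C\alpha\le m_0$. It remains to bound the probability that $x_0,\dots,x_k$ all lie in $\mathcal B$.

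On $\mathcal B$, write $\Phi(x)=x+2\alpha\mu_2mx_\star+\alpha V(x)$, where
$$V=-\{R'(m)+2\mu_2m\}x_\star+mR'(m)x-(g-\bar g)+\frac{N-1}\alpha(x-\alpha g).$$
By (14), the first two terms are $Cm_0$-Lipschitz on $\mathcal B$. The third is $3\eta$-Lipschitz. The fourth is $C(m_0+\eta)$-Lipschitz, because $\|g\|\le C(m_0+\eta)$ on $\mathcal B$. We may therefore choose $m_0$ and $\eta$, independently of $\alpha$, so that $V$ is $\mu_2/2$-Lipschitz on $\mathcal B$.

For $x,x'\in\mathcal B$, write $x-x'=sx_\star+w$ with $w\perp x_\star$. Define $s^+,w^+$ in the same way from $\Phi(x)-\Phi(x')$. If $\|w\|\le|s|$, then $\|V(x)-V(x')\|\le\mu_2|s|$, and so
$$|s^+|\ge(1+\alpha\mu_2)|s|\ge\|w^+\|.\tag{17}$$
Thus the condition $\|w\|\le|s|$ persists, and $|s|$ grows geometrically, while both trajectories stay in $\mathcal B$.

Now write $x_0=mx_\star+\sqrt{1-m^2}\,u$ with a unit vector $u\perp x_\star$, and condition on $u$. Two points of $\mathcal B$ with the same $u$ satisfy $\|w\|\le|s|$. By (17), the values of $m$ for which $x_0,\dots,x_k\in\mathcal B$ form a set of diameter at most $(1+\alpha\mu_2)^{-k}$. The variable $m$ is independent of $u$ and has density at most $\sqrt p$. The probability in question is therefore at most $\sqrt p\,(1+\alpha\mu_2)^{-k}$. $\square$

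## Appendix D: Proof of Theorem 5

Let $\mu_k^0$ be the coefficients (6) for $\tau=0$. By (5), $\mu_k^0/40\le\mu_k\le\mu_k^0$. The choices in Appendix C use the noise law only through lower bounds on $\mu_1,\mu_2,\kappa,R$ and upper bounds on nonnegative series in the $\mu_k$. They can therefore be made in terms of the $\mu_k^0$. With Lemma 1, this proves the first assertion.

*One step of Stage II.* We claim that there are $h_0,\alpha_1>0$ and $\theta\in(0,1)$ such that
$$\|\Phi_{h,\alpha_1h}(x)-x_\star\|\le\theta\|x-x_\star\|+C_1h\xi\tag{18}$$
whenever $x\in\mathbb S$, $h>0$, $q\le h\le h_0$ and $\|x-x_\star\|\le h$.

For $B_0$ large, $f$ is nonconstant, so $\mathbb P(|f'(Z)|\ge\rho)\ge\rho$ for some $\rho>0$. With probability at least $1-e^{-cn}$, at least $\rho n/2$ indices satisfy $|f'(a_i^\top x_\star)|\ge\rho$ and $|\tau_i|\le q$.

Apply Lemma 2 to a Lipschitz function lying between the indicators of $\{|u|\notin[1/M,M]\}$ and $\{|u|\notin[2/M,M/2]\}$. For a large constant $M$, it shows that for every unit vector $v$, at most $\rho n/4$ indices have $|a_i^\top v|\notin[1/M,M]$. Hence, if $\varepsilon\le\rho/16$, the inliers with
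$$|f'(a_i^\top x_\star)|\ge\rho,\qquad|\tau_i|\le q,\qquad1/M\le|a_i^\top v|\le M\tag{19}$$
have total weight at least $\rho n/8$, for every unit vector $v$.

Let $d=x-x_\star$. If $d=0$, then (18) follows from (7), so assume that $d\ne0$ and take $v=d/\|d\|$. Put
$$z_i=\tilde a_i^\top x_\star,\qquad u_i=\tilde a_i^\top d,\qquad r_i=f(z_i)-T_B(b_i),\qquad D_i=f(z_i+u_i)-f(z_i).$$
Both $f'(z_i)u_i$ and $f'(z_i+u_i)u_i$ differ from $D_i$ by at most $\|f''\|_\infty u_i^2/2$. By (3), $\frac1n\sum_i\omega_iu_i^2\le2\|d\|^2$. Therefore
$$\{\nabla F_h(x)-\nabla F_h(x_\star)\}^\top d\ge\frac1n\sum_i\omega_i\{l_h'(r_i+D_i)-l_h'(r_i)\}D_i-C\|d\|^2.$$
Every summand is nonnegative, by convexity of $l_h$. The indices in (19) have $|r_i|\le q\le h$. If $\|f''\|_\infty Mh_0\le\rho$, they also have $|D_i|\ge\rho\|d\|/(2M)$. The kernel (4) is positive on $[-2,2]$, so for these indices
$$\{l_h'(r_i+D_i)-l_h'(r_i)\}D_i\ge c|D_i|\min\{|D_i|,h\}/h\ge c\|d\|^2/h.$$

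Next, $\|\nabla F_h\|\le C$ and $\|\nabla^2F_h\|\le C/h$ for $h\le1$. Also, $x^\top d=-x_\star^\top d=\|d\|^2/2$. Passing to spherical gradients thus changes the inner product by $O(\|d\|^2)$. For small $h_0$ we obtain
$$\{g_h(x)-g_h(x_\star)\}^\top d\ge c\|d\|^2/h,\qquad\|g_h(x)-g_h(x_\star)\|\le C\|d\|/h.$$
For small $\alpha_1$, it follows that $\|d-\alpha_1h\{g_h(x)-g_h(x_\star)\}\|\le\theta\|d\|$ with $\theta<1$. The bound $\|g_h(x_\star)\|\le C\xi$ and the nonexpansiveness of the projection give (18).

*Iteration.* Let $\vartheta=(1+\theta)/2$. Take $n/p$ and $k$ large and $\varepsilon_0$ small, so that $C_1\xi\le(1-\theta)/2$ and Stage I returns a point with
$$\Delta\le C\xi+Ce^{-ck}\le h_0.$$
If $q\ge h_0$, this already proves the theorem.

Suppose that $q<h_0$. If $\sigma$ is even, we may assume by symmetry that the point is near $x_\star$. Let $e_j$ be the distance to $x_\star$ after $j$ steps of Stage II. By (18), $e_j\le h_j$ implies $e_{j+1}\le\vartheta h_j\le h_{j+1}$, so (18) applies at every step. Using $h_j\le\vartheta^jh_0+q$, a second induction gives
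$$e_j\le\vartheta^jh_0+\frac{C_1}{1-\theta}\,q\xi.\qquad\square$$

## Appendix E: Proofs for Section 5

**Lemma 3.** *Let $(a_i,y_i)$ be i.i.d. pairs with $a_i\sim N(0,I_p)$. Suppose that the law of $y$ given $a$ is a fixed function of $a^\top u$, where $u\in\mathbb S$. Let $L$ be regular, and write $R_L(x^\top u)=\mathbb EL(a^\top x,y)$ for $x\in\mathbb S$. Fix $\eta>0$ and $v\in\mathbb S$. If $n\ge Cp$, then with probability at least $1-C/n$,*
$$\mathbb E_nL(a^\top x,y)-\mathbb E_nL(a^\top v,y)\ge R_L(x^\top u)-R_L(v^\top u)-\eta\qquad\text{for all }x\in\mathbb S.$$

*Proof.* The functions $L^M(z,b)=\min\{M,\inf_{z'}[L(z',b)+M|z-z'|]\}$ are bounded, are Lipschitz in $z$, and increase to $L$. By dominated convergence, $R_{L^M}$ and $R_L$ are continuous on $[-1,1]$. Dini's theorem then shows that $R_{L^M}\to R_L$ uniformly. Lemma 2 applied to $L^M\le L$ gives the uniform lower bound on the first sample mean. Chebyshev's inequality gives the upper bound on the second. $\square$

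**Proof of Theorem 6.** Choose $t_1\ne0$ with $\Gamma(t_1)<0$, and a nonzero smooth real function $\chi$ with compact support. Let $\phi(u)=\chi(u/N)\cos(t_1u)$. As $N\to\infty$, the probability measure proportional to $|\widehat\phi(t)|^2dt$ concentrates at $\pm t_1$. Since $\Gamma$ is even, bounded and continuous, we can fix $N$ with $\int\Gamma|\widehat\phi|^2<0$.

Let $\nu$ be the signed measure with density $H_2$ relative to $N(0,1)$. Its positive part lives on $\{|z|>1\}$ and its negative part on $\{|z|<1\}$. Both parts are atomless and have the same mass. The positive and negative parts of $\phi'(u)\,du$ also have equal masses, and we rescale $\phi$ so that all four masses agree.

On each of the two sets, a quantile transformation of $|z|$ carries the part of $\nu$ to the matching part of $\phi'(u)\,du$. This defines a bounded, even, measurable link $\sigma_0$ with
$$\psi_2(t)=\int e^{\mathrm itu}\phi'(u)\,du=-\mathrm it\,\widehat\phi(t),\qquad\mu_2=\frac1\pi\int\Gamma|\widehat\phi|^2<0.$$

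By (6) and (8), every square-integrable link satisfies
$$\mu_2=-\mathbb E\big[H_2(Z)H_2(Z')\,\ell(\sigma(Z)-\sigma(Z'))\big].$$
Since $\ell$ is $1$-Lipschitz, $\mu_2$ is a $2$-Lipschitz function of $\sigma$ in the Gaussian $L^2$ norm. Even polynomials are dense among even functions in this norm. Hence some even polynomial has $\mu_2<0$. It is nonconstant and has $\mu_1=0$.

For this link, decrease $r$ so that $R(\pm r)>R(0)$. The loss $L_B(z,b)=l_\delta(T_B(\sigma(z))-T_B(b))$ is regular for the stated values of $B$. By dominated convergence, $R_{L_B}(m)-R_{L_B}(1)\to R(m)$ as $B\to\infty$. So $R_{L_B}(\pm r)>R_{L_B}(0)$ for $B\ge B_0$. By continuity, there are $\eta>0$ and $r'\in(0,r)$ such that $R_{L_B}(\pm r)\ge R_{L_B}(m)+2\eta$ for $|m|\le r'$.

Fix $v\in\mathbb S$ with $|m(v)|\le r'$. By Lemma 3, with probability at least $1-C/n$ we have $F_\delta>F_\delta(v)$ on $\{|m|=r\}$. The minimum of $F_\delta$ over $\{|m|\le r\}$ is then attained in the interior, and no descent path from $v$ reaches the boundary. Finally, a uniform starting point satisfies $|m|\le r'$ with probability at least $1-2e^{-cp}$. $\square$

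**Proof of Theorem 7.** Let $\lambda_k(b)=\mathbb E[L(Z',b)H_k(Z')]$. Regularity gives $\mathbb E\lambda_k(y)^2\le C$. By Mehler's formula, the risk of an inlier is
$$R_L(m)=\sum_{k\ge0}m^k\,\mathbb E[\lambda_k(y)H_k(Z)],\qquad|m|<1,$$
where $y=\sigma(Z)+\tau$. The terms with $k=1,2$ vanish, because $k^\star\ge3$ and $\tau$ is independent of $Z$. Hence
$$|R_L(m)-R_L(0)|\le C|m|^3\qquad\text{for }|m|\le1/2.\tag{20}$$

Choose $b',b''$ such that $D=L(\cdot,b')-L(\cdot,b'')$ is nonconstant, and let $\chi(u)=1/(1+e^u)$. For each of the first $\lfloor\varepsilon n\rfloor$ indices, independently set $b_i=b'$ with probability $\chi(D(a_i^\top v))$, and $b_i=b''$ otherwise. As a function of $s=x^\top v$, the risk of such a sample is
$$Q(s)=\mathbb EL(Z,b'')+\mathbb E[D(Z_s)\chi(D(Z))]=\mathbb EL(Z,b'')+\sum_{k\ge0}d_ke_ks^k,$$
where $d_k$ and $e_k$ are the Hermite coefficients of $D$ and $\chi\circ D$. Both functions have square-integrable derivatives. Therefore $\sum_kk|d_ke_k|<\infty$, and
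$$Q'(1)=\sum_kkd_ke_k=\mathbb E\big[D'(Z)^2\chi'(D(Z))\big]<0.$$
So $Q(x^\top v)-Q(1)\ge c\|x-v\|^2$ for $x\in\mathbb S$ near $v$.

If $\|x-v\|=r$, then $|m(x)|\le r$. By (20), the risk of the whole sample at such an $x$ exceeds its value at $v$ by at least $c\varepsilon r^2-Cr^3$. This is positive after decreasing $r$. Apply Lemma 3 separately to the inliers, with $u=x_\star$, and to the outliers, with $u=v$. For $n\ge Cp$, with probability at least $1-C/n$, the empirical objective is strictly larger on $\{x\in\mathbb S:\|x-v\|=r\}$ than at $v$. It therefore has a local minimum within distance $r$ of $v$. $\square$

## References

[1] G. Ben Arous, R. Gheissari and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *J. Mach. Learn. Res.* 22, 2021.

[2] S. Chen and R. Meka. Learning polynomials in few relevant dimensions. *COLT*, 2020.

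[3] S. Chen, B. Wu, M. Lu, Z. Yang and T. Wang. Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. arXiv:2606.15219.

[4] Y. Chen, Y. Chi, J. Fan and C. Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. *Math. Program.* 176, 2019.

[5] A. Damian, L. Pillaud-Vivien, J. D. Lee and J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

[6] S. Das, S. Chatterjee and J. Batra. Convex basins in single-index model loss landscapes: applications to robust recovery under strong adversarial corruption. arXiv:2605.29497.

[7] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[8] D. Davis, D. Drusvyatskiy and C. Paquette. The nonsmooth landscape of phase retrieval. *IMA J. Numer. Anal.* 40, 2020.

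[9] J. C. Duchi and F. Ruan. Solving (most) of a set of quadratic equalities: composite optimization for robust phase retrieval. *Inf. Inference* 8, 2019.

[10] R. Dudeja and D. Hsu. Learning single-index models in Gaussian space. *COLT*, 2018.

[11] Y. Feng and Y. Ying. Learning with correntropy-induced losses for regression with mixture of symmetric stable noise. *Appl. Comput. Harmon. Anal.* 48, 2020.

[12] M. Fernandes, E. Guerre and E. Horta. Smoothing quantile regressions. *J. Bus. Econ. Statist.* 39, 2021.

[13] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade and M. I. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

[14] N. Joshi, T. Misiakiewicz and N. Srebro. On the complexity of learning sparse functions with statistical and gradient queries. arXiv:2407.05622.

[15] F. Kovačević, H. C. Ji, D. Wu, M. Soltanolkotabi and M. Mondelli. Full-batch gradient descent outperforms one-pass SGD: sample complexity separation in single-index learning. arXiv:2602.02431.

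[16] J. D. Lee, K. Oko, T. Suzuki and D. Wu. Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. *NeurIPS*, 2024.

[17] S. Mei, Y. Bai and A. Montanari. The landscape of empirical risk for nonconvex losses. *Ann. Statist.* 46, 2018.

[18] A. Pensia, V. Jog and P.-L. Loh. Robust regression with covariate filtering: heavy tails and adversarial contamination. arXiv:2009.12976.

[19] I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* 44, 1938.

[20] J. Sun, Q. Qu and J. Wright. A geometric analysis of phase retrieval. *Found. Comput. Math.* 18, 2018.

[21] G. J. Székely and M. L. Rizzo. Energy statistics: a class of statistics based on distances. *J. Statist. Plann. Inference* 143, 2013.

[22] P. Wang, M. Díaz and L. Jiang. Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384.

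[23] Z. Zheng and L. Xue. Smoothed robust phase retrieval. arXiv:2409.01570.
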